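# PAC Teaching under Positive Deductive Errors Is Fixed-Parameter Tractable, with a Tight Double-Exponential Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telle, Håvardstun and Hernández-Orallo posed six problems of optimally teaching a learner whose consistency checks fail at random. They gave XP algorithms in the size $k$ of the teaching set, and proved W[2]-hardness using a learner who never errs. We show that errors make the problems easier. If every check accepts with probability at least $\eta>0$, all six problems can be solved in linear time for fixed $k$, up to any fixed tolerance in the success probability. For probabilities of fixed precision, four of them need no tolerance. We also determine the optimal dependence on $k$. For any finite set of at least two rational acceptance probabilities with minimum $\eta>0$, a factor $2^{O(\eta^{-k})}$ suffices for the tolerant problems, and $2^{o(\eta^{-k})}$ is impossible unless FPT = W[1].

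## 1 Introduction

To compare hypotheses with examples, a learner must carry out many small deductions, and people and language models get some of them wrong. Telle et al. (2026) capture this in their PAC teaching framework. The teacher knows the probability of each mistake. It looks for at most $k$ examples that lead the learner, with probability at least $p$, to a concept of similarity at least $q$ to the target.

Their main theorems optimize $p$ or $q$ in time $O(k^3|C||X|^k)$, for a concept class $C$ over an example set $X$, and show that these problems are W[2]-hard. As in classical machine teaching (Shinohara and Miyano, 1991; Goldman and Kearns, 1995), the hardness comes from Hitting Set, and the reduction sets all errors to zero. This leaves open whether $k$ must stay in the exponent for a learner who does make errors.

We answer this question. The deciding quantity is the smallest probability $\eta$ with which a consistency check accepts. For example, $\eta=\gamma$ if every check errs with probability $\gamma<1/2$.

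- If $\eta>0$, all six problems can be solved to any fixed tolerance in time $2^{O(k\eta^{-k})}|C||X|$. For errors of fixed precision the time is $2^{O(\eta^{-k})}|C||X|$, and for fixed $p$ the size and the similarity can even be optimized exactly in FPT time (Theorem 1).
- The factor $2^{O(\eta^{-k})}$ is optimal unless FPT = W[1], even for uniform errors (Theorem 2).
- The W[2]-hardness of maximizing $p$ exactly extends from zero error to every uniform error below $1/2$. If $\eta=0$, a tolerance does not help (Theorem 3).
- If only the target itself is acceptable and the error is uniform, the optimal base drops from $1/\gamma$ to $((1-\gamma)/\gamma)^{1-2\gamma}$ (Theorem 4).

A double-exponential dependence on solution size is known for Test Cover, where $k$ tests separate at most $2^k$ items (Chakraborty et al., 2024). Our algorithm starts from a similar bound on the number of bad concepts, but must also handle arbitrarily many good ones. The Test Cover lower bound assumes ETH, as does the bound of Telle et al. for size optimization. Disproofs of ETH have since been announced (see MIT Hardness Group et al., 2026), and we do not use it. See Molter (2026) for other runtime bounds under FPT ≠ W[1].

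Sections 2 and 3 recall the model and the six problems. Section 4 has the algorithms and Section 5 the lower bounds.

## 2 Definitions

The concepts in $C$ are distinct functions $X\to\{0,1\}$, and $c^*\in C$ is the target. A teaching set is a subset $S\subseteq X$, labelled by $c^*$. The learner evaluates $c(x)$ wrongly with probability $\gamma_L(c,x)$, independently for all pairs. It therefore accepts $c$ as consistent with $(x,c^*(x))$ with probability

$$a(c,x)=\begin{cases}1-\gamma_L(c,x)&\text{if }c(x)=c^*(x),\\ \gamma_L(c,x)&\text{otherwise.}\end{cases}$$

We call these the **keep values**. If all errors lie in $[\eta,1-\eta]$, all keep values are at least $\eta$.

For **identification**, $sim(c,c^*)$ is the fraction of examples on which $c$ and $c^*$ agree. For **employment**, $sim_L(c,c^*)$ is the average of $a(c,x)$ over $x\in X$. Concepts of similarity at least $q$ form the **good** side $G$, and the rest form the **bad** side $B$. Teaching is trivial or impossible if a side is empty, so we assume that neither is. Runtimes count arithmetic operations.

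## 3 Learner and teacher behavior

Let $Ct(c,S)$ be the number of examples in $S$ on which $c$ is accepted, and let $Z_T(S)=\max_{c\in T}Ct(c,S)$. The **prudent learner** picks a concept of highest count, with ties broken against the teacher. The success probability is thus

$$F(S)=P[Z_G(S)>Z_B(S)].$$

It can be computed in time $O(|C||S|^2)$ (Telle et al., 2026, Lemma 1).

Concept $c$ passes all its checks with probability $\pi_c(S)=\prod_{x\in S}a(c,x)$. Teaching fails if a bad concept does so, and succeeds if a good one does and no bad one does. With $H(S)=\prod_{b\in B}(1-\pi_b(S))$, this gives

$$\Big(1-\prod_{g\in G}(1-\pi_g(S))\Big)H(S)\ \le\ F(S)\ \le\ H(S)\ \le\ \exp\Big(-\sum_{b\in B}\pi_b(S)\Big).\tag{1}$$

The teacher needs $|S|\le k$ and $F(S)\ge p$. There are three goals, each with an identification and an employment version.

- The **probable-optimizer** is given $q,k$ and maximizes $p$.
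- The **approx-optimizer** is given $p,k$ and maximizes $q$.
- The **size-optimizer** is given $q,p$ and minimizes $|S|$. We also give it the bound $k$. Trying $k=1,2,\dots$ turns our runtimes into functions of the optimal size.

A solution has **tolerance** $\varepsilon$ if it is as good as an optimal one, except that it only guarantees $F(S)\ge p-\varepsilon$. An algorithm may report infeasibility only if the exact problem is infeasible.

We must consider all sizes up to $k$, because $F$ is not monotone, even under the hypotheses of Theorem 1 of Telle et al. Take one good and one bad concept that disagree on both $x_1$ and $x_2$, with concept-independent errors $0.01$ and $0.4$. Then $F(\{x_1\})=0.9801$, while $F(\{x_1,x_2\})=0.830412$.

## 4 Computing optimal PAC teaching sets

Suppose all keep values are multiples of $1/D$ and at least $\eta$, where $\eta\in(0,1)$ is also a multiple of $1/D$. For $\lambda\ge1$ put $R=\lceil\lambda\eta^{-k}\rceil$. A set $S$ **saturates** a side $T\in\{G,B\}$ if

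$$W_T(S):=\sum_{c\in T}\prod_{x\in S}\frac{a(c,x)}{\eta}\ \ge\ R.$$

Let $\tilde F(S)$ be the success probability when $Z_T(S)$ is replaced by $|S|$ on each saturated side.

The **signature** of $S$ records $|S|$ and which sides are saturated. For each unsaturated side $T$ it also records the table of numbers $n_{c,v}=|\{x\in S:a(c,x)=v\}|$, for $c\in T$ and keep values $v>\eta$.

**Lemma 1.** *For sets of size at most $k$, we have $|F(S)-\tilde F(S)|\le e^{-\lambda}$, and $\tilde F(S)$ depends only on the signature. Given $G$ and $B$, we can list one set of each occurring signature, with its value of $\tilde F$, in time $2^{O(DR)}|X|$.*

*Proof.* If $S$ saturates $T$, then

$$P[Z_T(S)<|S|]=\prod_{c\in T}(1-\pi_c(S))\le\exp(-\eta^{|S|}W_T(S))\le e^{-\lambda}.$$

So replacing $Z_G$ raises the success probability by an amount in $[0,e^{-\lambda}]$, and replacing $Z_B$ lowers it by such an amount. This proves the first claim.

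On an unsaturated side $T$, the signature gives the multiset of keep values of each concept on $S$. It therefore determines $W_T(S)$ and the distribution of $Z_T(S)$. This proves the second claim.

Every factor in $W_T$ is at least 1, so a saturated side stays saturated when examples are added. Hence, for $x\notin S$, the signature of $S\cup\{x\}$ is determined by $x$ and the signature of $S$. We run the following procedure.

> **Algorithm 1.** Start with the list $\{\emptyset\}$. For each $x\in X$ in turn:
> 1. For each listed $S$ with $|S|<k$, add $S\cup\{x\}$ to the list.
> 2. Retain one set of each signature.

By induction, the list represents the signatures of all sets of at most $k$ examples processed so far.

It remains to count signatures. A keep value $v>\eta$ satisfies $v/\eta\ge1+1/D$, so on an unsaturated side

$$R>W_T(S)\ge|T|+\frac1D\sum_{c,v}n_{c,v}.$$

The table thus has fewer than $DR$ entries, with sum below $DR$. There are at most $\binom{2DR}{DR}\le4^{DR}$ such tables. Also $k\le DR$, since $\eta^{-k}\ge1+k/D$. So there are $2^{O(DR)}$ signatures. Updating one, or computing $\tilde F$ from it, involves fewer than $2R$ concepts and takes time polynomial in $DR$. ∎

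The lemma yields algorithms for all six problems.

**Theorem 1.** *Fix rationals $\eta,\varepsilon\in(0,1)$, and suppose all keep values are at least $\eta$.*

*(a) All six problems can be solved with tolerance $\varepsilon$ in time $2^{O(k\eta^{-k})}|C||X|$.*

*(b) If the keep values come from a fixed finite set of rationals, the time is $2^{O(\eta^{-k})}|C||X|$.*

*(c) If in addition $p>0$ is a fixed rational, the size- and approx-optimizers can be solved exactly in time $2^{O(k\eta^{-2k})}|C||X|$.*

*Proof.* We first reduce to a given value of $q$. In (a) and (b) the approx-optimizer is trivial for $p\le\varepsilon$, so in all cases we may assume that its input $p$ is bounded below by a positive constant. By (1), a feasible $q$ has $|B|\le\eta^{-k}\ln(1/p)$. The optimal $q$ is the similarity of some concept, and hence is one of the $O(\eta^{-k})$ smallest similarities. We run the size-optimizer on each of these and return the largest for which it finds a set.

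(b) Apply Lemma 1 with a constant common denominator $D$ and $\lambda=\lceil\ln(4/\varepsilon)\rceil$. Then $|F-\tilde F|\le\varepsilon/2$, and an optimal set has a listed representative with the same size and the same $\tilde F$. The probable-optimizer returns a listed set maximizing $\tilde F$. The size-optimizer returns a smallest listed set with $\tilde F\ge p-\varepsilon/2$. Both answers have tolerance $\varepsilon$.

(a) Choose $D=O(k)$ with $D\eta$ integral and $D\ge8k/(\varepsilon\eta)$. Round each keep value $a$ down to a multiple $a'$ of $1/D$. The rounded learner can be simulated by running the original one and cancelling each acceptance independently with probability $1-a'/a\le1/(D\eta)$.

Before cancelling, fix a concept of highest count on each side. These two have at most $2k$ acceptances. With probability at least $1-\varepsilon/4$ none of them is cancelled, and then both maxima are unchanged. So rounding changes each $F(S)$ by at most $\varepsilon/4$. The values $\tilde F$ of the rounded instance are therefore within $\varepsilon/2$ of the original $F$, and we continue as in (b).

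(c) Let $D$ be a common denominator of $p$, $\eta$ and the keep values, and let $\beta=\lceil\eta^{-k}\ln D\rceil$. If $|B|>\beta$, the instance is infeasible by (1). Otherwise take $\lambda=\lceil(k\beta+2)\ln D\rceil$, so that $R=O(k\eta^{-2k})$ and $e^{-\lambda}<D^{-k\beta-1}$. We claim that $F(S)\ge p$ if and only if one of the following holds.

1. No side is saturated and $\tilde F(S)\ge p$.
2. Only $G$ is saturated and $H(S)>p$.
3. $B$ is not saturated, $H(S)\ge p$, and $\pi_g(S)=1$ for some $g\in G$.

Condition 3 is sufficient by (1). If $B$ is saturated then $F(S)\le e^{-\lambda}<p$. If no side is saturated then $F(S)=\tilde F(S)$.

Suppose only $G$ is saturated. Then $\tilde F(S)=H(S)$, so $H(S)-e^{-\lambda}\le F(S)\le H(S)$. Both $H(S)$ and $p$ are multiples of $D^{-k\beta-1}$, which settles the claim unless $H(S)=p$. In that case every bad concept has a keep value below 1 on $S$. As all keep values are positive, $P[Z_B(S)=|S|-1]>0$. So $F(S)=H(S)$ forces $Z_G(S)=|S|$ almost surely, which gives condition 3. The claim follows.

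Conditions 1 and 2 can be read from the signature. For condition 3 we run Algorithm 1 once for each $g\in G$, on the examples with $a(g,x)=1$. We return a smallest qualifying set over all runs. ∎

## 5 Tight bounds for computing PAC teaching sets

For $\eta<\alpha$, the **$(\eta,\alpha)$-learner** has keep value $\alpha$ where $c(x)=c^*(x)$, and $\eta$ elsewhere. Uniform error $\gamma<1/2$ is the case $(\gamma,1-\gamma)$, and the error-free learner is $(0,1)$. Here $sim_L=\eta+(\alpha-\eta)\,sim$, so every result below holds for both identification and employment.

For fixed rational $\varepsilon\in(0,1/2)$, the **gap problem** is to distinguish $\max_{|S|\le k}F(S)\ge1-\varepsilon$ from $\max_{|S|\le k}F(S)\le\varepsilon$. For small enough $\varepsilon$, it can be solved by running any of the six optimizers and evaluating the returned set. This holds for any fixed $p\in(0,1)$ and any fixed tolerance below $p$. For the approx-optimizer we use that lowering $q$ cannot lower $F$.

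### 5.1 From hitting sets to teaching sets

An instance of **Colorful Hitting Set** consists of a set $U$, partitioned into nonempty classes $U_1,\dots,U_r$ with $r\ge2$, and a list of subsets $E_1,\dots,E_n$. A *transversal* has one element from each class. The instance is a yes-instance if some transversal meets every $E_j$. It is **$\delta$-far** if every transversal misses at least $\delta n$ of them.

The problem is W[2]-hard in $r$: take $r$ copies of the universe of a Hitting Set instance. We also use that Clique is W[1]-hard (see Downey and Fellows, 2013, for both source problems). The next lemma is a form of the equality test of Karthik et al. (2019), and we include the proof for completeness.

**Lemma 2.** *From a graph with $N$ vertices and at least one edge, and an integer $\kappa\ge3$, we can construct in polynomial time an instance with $r=\binom\kappa2$, $|U|\le rN^2$ and $\log_2N\le n=O(r^2\log N)$. It is a yes-instance if the graph has a $\kappa$-clique, and is $1/(4r^2)$-far otherwise.*

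*Proof.* The greedy Gilbert–Varshamov construction gives the vertices binary codewords of length $N'=\lceil6\log_2N\rceil$ with pairwise distance at least $N'/4$. For each pair $\{i,i'\}\subseteq[\kappa]$, make a class of all maps from $\{i,i'\}$ onto an edge.

For any two classes sharing an index $i$, any position in $[N']$ and any bit $b$, make a set. It contains the maps in the first class whose vertex at $i$ has bit $b$ in that position, and the maps in the second class whose vertex at $i$ does not. Then $2N'\le n\le r^2N'$.

A transversal meets both sets of a position exactly when its two codewords agree there. So a clique gives a transversal meeting all sets. If there is no clique, every transversal assigns two different vertices to some index, and misses at least $N'/4$ sets. ∎

With errors, hitting a bad concept once no longer eliminates it, and further hits continue to help. The usual reduction from Hitting Set therefore breaks down. We instead express "the transversal meets $E_j$" as linear independence over $\mathbb F_2$.

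**The construction.** The parameters are integers $t,\ell\ge1$, $Q\ge2$, $J\ge0$, and a positive multiple $M$ of $Q$. The size bound is $k=\ell+rt$. There are three kinds of examples:

- the *core* $U\times[t]$;
- $\ell$ *padding* examples;
- the *tags* $[h]\times\mathbb Z_Q$, where $h=\lceil\log_2|C|\rceil$.

Let $e_1,\dots,e_{r-1},f_1,\dots,f_r$ be a basis of $\mathbb F_2^{2r-1}$, and put $e_r=e_1+\dots+e_{r-1}$. Let $V$ be the direct sum of $t$ copies of this space. Extend the list of sets by $E_{n+1}=\dots=E_{2n}=U$. For $j\in[2n]$ and a core example $x=(u,\tau)$ with $u\in U_i$, define $v_j(x)\in V$ to be $f_i$ if $u\in E_j$ and $e_i$ otherwise, placed in copy $\tau$.

The target is identically 0. For each $(j,w)\in[2n]\times V$ there are $M$ **test concepts**. They have value $\langle w,v_j(x)\rangle$ on each core example $x$, and value 1 on the padding. Call the set of test concepts $B_0$. There are also $J$ extra concepts. These are either all **near**, with value 0 on core and padding, or all **far**, with value 1 there.

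The tags make the concepts distinct. Each non-target concept gets its own word $\rho\in\mathbb Z_Q^h$, and has value 1 on exactly the tags $(i,\rho_i)$. We choose the $M$ words of each pair $(j,w)$ to be closed under adding $(1,\dots,1)$. Each tag then has value 1 under exactly a $1/Q$ fraction of these $M$ concepts.

Near concepts differ from the target on $h$ examples, and all other non-target concepts differ on more. We choose $q$ so that $G$ consists of the target and the near concepts.

**The analysis.** For any reals $0<\eta<\alpha$, where $\alpha$ may exceed 1, put

$$\mu=\frac{\alpha+\eta}2,\qquad\theta=\frac{\alpha-\eta}{\alpha+\eta},\qquad\sigma=1+\frac{\theta^r}2,$$

$$\Phi(S)=\sum_{b\in B_0}\prod_{x\in S}\alpha^{1-b(x)}\eta^{b(x)},\qquad\Phi_0=|B_0|\,\eta^\ell\mu^{rt}.$$

Call $Q$ *large* if $\alpha(\eta/\alpha)^{1/Q}\ge\mu(1+\theta/2)$. Since $\alpha=\mu(1+\theta)$, some constant depending only on $\eta,\alpha$ is large. For the same reason $\mu\sigma\le\alpha$.

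**Lemma 3.** *(i) For a yes-instance there is a set $S^*$ of size $k$, with all the padding and no tags, such that $\Phi(S^*)=\Phi_0$ for all $\eta,\alpha$.*

*(ii) Let $S$ have size $k-d\le k$ and contain $z$ tags. Suppose that $z=0$ or $Q$ is large. Then*

$$\Phi(S)\ge\mu^{-d}(1+\theta/2)^z\,\Phi_0.$$

*If the instance is $\delta$-far, then also*

$$\Phi(S)\ge(\mu\sigma)^{-d}\sigma^{\delta t/4}\,\Phi_0.$$

*Proof.* Let $S_0$ be the core part of $S$. For a concept of the pair $(j,w)$, a core example $x$ contributes the factor $\mu(1+\theta(-1)^{\langle w,v_j(x)\rangle})$. Expand the product over $S_0$ and average over $w$, as in the MacWilliams identity. The result is $\mu^{|S_0|}\Lambda_j$, where

$$\Lambda_j=\sum_{Y\subseteq S_0:\ \sum_{x\in Y}v_j(x)=0}\theta^{|Y|}\ \ge\ 1.$$

(i) Take the padding and all $t$ copies of a transversal meeting every set. For each $j$, its vectors in one copy are some of the $f_i$ and a proper subset of the $e_i$. These are linearly independent, so $\Lambda_j=1$ for all $j$, and $\Phi(S^*)=\Phi_0$.

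(ii) If $S$ has $i$ padding examples, they contribute $\eta^i\ge\eta^\ell\mu^{i-\ell}$. By convexity, the factor from the tags, averaged over the $M$ concepts of any pair $(j,w)$, is at least $\alpha^z(\eta/\alpha)^{z/Q}\ge(\mu(1+\theta/2))^z$. Since $|S_0|+z+i-\ell=rt-d$, we get

$$\Phi(S)\ge\mu^{-d}(1+\theta/2)^z\,\Phi_0\cdot\mathbb E_j\Lambda_j,\tag{2}$$

with $j$ uniform in $[2n]$. This proves the first inequality.

Let $m_j$ be the largest number of disjoint nonempty subsets of $S_0$, each of size at most $r$, on which $v_j$ sums to zero. It also sums to zero on any union of these, so $\Lambda_j\ge(1+\theta^r)^{m_j}\ge\sigma^{m_j}$. Suppose $S_0$ misses exactly $\omega$ of the $rt$ cells $U_i\times\{\tau\}$.

First consider $j\le n$. The set $S_0$ contains a transversal in at least $t-\omega$ copies. A transversal missing $E_j$ has vector sum $e_1+\dots+e_r=0$. So the average of $m_j$ over $j\le n$ is at least $\delta\max(t-\omega,0)$.

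For $j>n$, any two examples in one cell have sum zero. There are at least $rt-d-z$ core examples in $rt-\omega$ cells, so $m_j\ge(\omega-d-z)/2$. Together these give

$$d+z+\mathbb E_jm_j\ \ge\ \frac\delta2\max(t-\omega,0)+\frac\omega4\ \ge\ \frac{\delta t}4.$$

By (2) and Jensen's inequality, $\Phi(S)\ge(\mu\sigma)^{-d}\sigma^{d+z+\mathbb E_jm_j}\Phi_0$. This proves the second inequality. ∎

### 5.2 Lower bounds at every error level

In reductions from Clique we treat $\kappa$ as fixed and $N$ as large. Hidden constants, and the threshold for "large", are computable from $\kappa$. As usual, little-o runtime bounds are taken to be effective. Graphs below the threshold are solved by brute force. Thus a runtime $N^{O(1)}$ above the threshold, with exponent independent of $\kappa$, implies FPT = W[1].

We first show that Theorem 1(b) is optimal.

**Theorem 2.** *Fix rationals $0<\eta<\alpha\le1$ and $\varepsilon\in(0,1/2)$. Unless FPT = W[1], the gap problem for the $(\eta,\alpha)$-learner cannot be solved in time $2^{o(\eta^{-k})}(|C||X|)^{O(1)}$.*

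*Proof.* Apply the construction to the instance of Lemma 2, with $\delta=1/(4r^2)$ and $M=Q$ a large constant. Choose $t$, depending only on $\kappa$, such that

$$\sigma^{\delta t/4}\ge\frac2{\varepsilon\eta}\ln\frac1\varepsilon.$$

Let $\ell$ be the least integer with $\Phi_0\le\varepsilon/2$. Then $\Phi_0>\varepsilon\eta/2$, and $\ell\ge1$ for large $N$. Since $|B_0|=\Theta(\log N)$, we have $\eta^{-k}=\Theta(\log N)$. Add $J=\lceil2\alpha^{-k}/\varepsilon\rceil$ near concepts.

Suppose there is a clique. On $S^*$, some bad concept passes all checks with probability at most $\Phi_0\le\varepsilon/2$. The probability that no good concept does so is at most $(1-\alpha^k)^J\le\varepsilon/2$. Hence $F(S^*)\ge1-\varepsilon$.

Suppose there is no clique. Since $\mu\sigma\le1$, Lemma 3 gives $\Phi(S)\ge\ln(1/\varepsilon)$ whenever $|S|\le k$. Then $F(S)\le\varepsilon$ by (1).

For large $N$ we have $|C||X|\le N^3$ and $2^{o(\eta^{-k})}=2^{o(\log N)}\le N$. The assumed algorithm would therefore put Clique in FPT. ∎

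Next we show that Theorem 1 needs both the positive $\eta$ and, for the probable-optimizer, the tolerance. The hardness result of Telle et al. for this optimizer is the case $(\eta,\alpha)=(0,1)$.

**Theorem 3.** *For all rationals $0\le\eta<\alpha\le1$, the exact probable-optimizer for the $(\eta,\alpha)$-learner is W[2]-hard in $k$. Moreover, if $\eta=0$, the gap problem is W[2]-hard.*

*Proof.* Let $\eta>0$. Apply the construction to any instance of Colorful Hitting Set, with $t=1$, $J=0$, a large constant $Q$, and a constant $\ell$ with $\eta^\ell\le\theta/4$. A no-instance is $1/n$-far, and $\sigma^{1/(4n)}\ge1+\xi$ for $\xi=\theta^r/(16n)$. Choose $M$ so that $\xi\Phi_0>k\ln(1/\alpha)$. Since $n$ cancels in $\xi\Phi_0$, both $M$ and $k$ depend only on $r$.

Write $\Phi^{(y)}$ and $\Phi^{(y)}_0$ for the quantities of Lemma 3 at the pair $(\eta^y,\alpha^y)$. Expanding the logarithm gives

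$$-\ln H(S)=\sum_{y\ge1}\Phi^{(y)}(S)/y.$$

Put $\Psi=\sum_{y\ge1}\Phi_0^{(y)}/y$. From $\Phi_0^{(y)}\le\eta^{(y-1)\ell}\Phi_0$ we get $\Psi\le(1+\theta/4)\Phi_0$. The threshold

$$p=\alpha^ke^{-\Psi}=\alpha^k\prod_{i=0}^r\big(1-\eta^{\ell+i}\alpha^{r-i}\big)^{|B_0|2^{-r}\binom ri}$$

is rational and computable in FPT time. For a yes-instance, $H(S^*)=e^{-\Psi}$, so $F(S^*)\ge p$ by (1).

For a no-instance we claim that $-\ln H(S)\ge\Psi+\xi\Phi_0$ whenever $|S|\le k$. If $S$ contains a tag, Lemma 3 shows that the term $y=1$ alone is at least $(1+\theta/2)\Phi_0\ge\Psi+\xi\Phi_0$. Otherwise it gives $\Phi^{(1)}(S)\ge(1+\xi)\Phi_0$, and $\Phi^{(y)}(S)\ge\Phi_0^{(y)}$ for $y\ge2$. The claim follows, and so $F(S)\le H(S)<p$.

Now let $\eta=0$, and take a Hitting Set instance with nonempty sets and budget $k$. The examples are its elements, plus one private example for each non-target concept. The target is identically 0. Put $J=k+\lceil\alpha^{-k}/\varepsilon\rceil$. Make $J$ concepts that are 1 only on their private example. For each set $E$, make $J$ concepts that are 1 exactly on $E$ and their private example. Choose $q$ so that only the latter concepts are bad.

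On a hitting set of size at most $k$, no bad concept passes all checks, and some good one does with probability at least $1-\varepsilon$. If a set $S$ of size at most $k$ misses some $E$, at least $J-k$ bad concepts are 0 throughout $S$. Then $F(S)\le\varepsilon$ by (1). ∎

### 5.3 Teaching the target exactly

The proof of Theorem 2 uses many good concepts. If only the target is good, a bad concept need only reach a count of about $\alpha k$, and this changes the optimal base. Let

$$K=\mathrm{KL}(\alpha\|\eta)=\alpha\ln\frac\alpha\eta+(1-\alpha)\ln\frac{1-\alpha}{1-\eta}.$$

For uniform error $\gamma$ we have $e^K=((1-\gamma)/\gamma)^{1-2\gamma}$. At $\gamma=1/4$, for example, the base falls from 4 to $\sqrt3$.

**Theorem 4.** *Fix rationals $0<\eta<\alpha<1$ and $\varepsilon\in(0,1/2)$, and consider the $(\eta,\alpha)$-learner with $G=\{c^*\}$. The probable- and size-optimizers can be solved with tolerance $\varepsilon$ in time $2^{\exp(Kk+O(\sqrt k))}|C||X|$. Moreover, unless FPT = W[1], the gap problem cannot be solved in time $2^{\exp(K'k)}(|C||X|)^{O(1)}$ for any $K'<K$.*

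*Proof.* For integers $\eta s\le i\le s$, the standard binomial estimates place $P[\mathrm{Bin}(s,\eta)\ge i]$ between $e^{-s\,\mathrm{KL}(i/s\|\eta)}/(s+1)$ and $e^{-s\,\mathrm{KL}(i/s\|\eta)}$. The derivative of $\mathrm{KL}(\cdot\|\eta)$ at $\alpha$ is $\nu=\ln\frac{\alpha(1-\eta)}{\eta(1-\alpha)}>0$. So for large $s$ and $|y|\le s^{3/4}$,

$$P[\mathrm{Bin}(s,\eta)\ge\alpha s+y]=\exp\big(-Ks-\nu y+O(y^2/s+\log s)\big).\tag{3}$$

*Upper bound.* We claim that for some constant $c_0$,

$$|S|=s\ \text{ and }\ |B|\ge e^{Ks+c_0\sqrt{s+1}}\quad\Longrightarrow\quad F(S)\le\varepsilon.\tag{4}$$

For bounded $s$ this follows from (1). For large $s$, Chebyshev's inequality shows that the target's count exceeds $\alpha s+\sqrt{s/\varepsilon}$ with probability at most $\varepsilon/4$. The bad counts are independent and dominate $\mathrm{Bin}(s,\eta)$. By (3), each reaches that level with probability at least $e^{-Ks-O(\sqrt s)}$. This proves (4).

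If $|B|\ge e^{Kk+c_0\sqrt{k+1}}$, all sets of size at most $k$ have $F\le\varepsilon$, and the tolerant problems are trivial. Otherwise run Algorithm 1 without declaring any side saturated. There are at most $(k+1)^{|C|+1}$ signatures, and they determine $F$ exactly. This gives the stated time.

*Lower bound.* Put $\phi(a)=e^{-\nu\alpha}(1-a+ae^\nu)$, so that $\phi(\eta)=e^{-K}<\phi(\alpha)$. From now on $\Phi,\Phi_0,\mu,\sigma$ and the largeness of $Q$ refer to the pair $(\phi(\eta),\phi(\alpha))$.

Apply the construction to the instance of Lemma 2, with $M=Q$ a large constant and $t=\lceil\ell^{2/3}\rceil$. Then

$$\ln\Phi_0=\ln(2nQ)-K\ell+t\big((2r-1)\ln2+r\ln\mu\big).$$

As a function of $\ell$, the quantity $\ln\Phi_0+\ell^{0.6}$ starts positive for large $N$, tends to $-\infty$, and moves in steps of size $O(1)$. We can therefore choose $\ell$ with $\ln\Phi_0=-\ell^{0.6}+O(1)$. Both $\ell$ and $k$ are then $(1+o(1))(\ln n)/K$. Add $J=\exp(Kk-\ell^{0.6}+O(1))$ far concepts.

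Let $S$ have size at most $k$ and contain all the padding. Its remaining part $S'$ has size $O(\ell^{2/3})$. For a bad concept $b$ and $|y|\le\ell^{0.55}$, condition on $Ct(b,S')$ and apply (3) to the padding. This gives

$$\begin{aligned}P[Ct(b,S)\ge\alpha|S|+y]&=e^{O(\ell^{0.55})}\,e^{-K\ell}\,\mathbb E\,e^{\nu(Ct(b,S')-\alpha|S'|)}\\&=e^{O(\ell^{0.55})}\prod_{x\in S}\phi(a(b,x)).\end{aligned}\tag{5}$$

Suppose there is a clique. By (5) and Lemma 3, the expected number of bad concepts reaching $\alpha k-\ell^{0.55}$ on $S^*$ is

$$e^{O(\ell^{0.55})}(\Phi_0+Je^{-Kk})=o(1).$$

The target reaches that level with probability $1-o(1)$. Hence $F(S^*)\ge1-\varepsilon$.

Suppose there is no clique, and let $|S|=k-d$. If $Kd\ge2\ell^{0.6}$, then $J\ge\exp(K|S|+\ell^{0.6}-O(1))$, and (4) gives $F(S)\le\varepsilon$.

Otherwise $d=O(\ell^{0.6})$, so $|S|\ge\ell$. Exchanging a non-padding example for an unused padding example preserves the distribution of the target's count and raises no bad keep value. It cannot lower $F$, so we may assume that $S$ contains all the padding. Lemma 3 now gives

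$$\Phi(S)\ge(\mu\sigma)^{-d}\sigma^{\delta t/4}\Phi_0=e^{\Omega(\ell^{2/3})}.$$

By (5), the expected number of test concepts reaching $\alpha|S|+\ell^{0.55}$ tends to infinity. Their counts are independent, so one of them reaches it with probability $1-o(1)$. The target does so with probability $o(1)$. Again $F(S)\le\varepsilon$.

Finally, $\exp(K'k)=n^{K'/K+o(1)}=o(\log N)$, and $|C||X|\le N^3$ for large $N$. The assumed algorithm would put Clique in FPT. ∎

## 6 Conclusion

For every finite set of at least two rational keep values with minimum $\eta$, we have determined the parameterized complexity of PAC teaching with a small fixed tolerance. If $\eta=0$, the problems are W[2]-hard. Otherwise they take linear time for fixed $k$, with a factor $2^{O(\eta^{-k})}$ that is optimal unless FPT = W[1]. The gain over exhaustive search thus occurs when the example set is very large compared with $k$.

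Two gaps remain. We do not know whether the extra factor $k$ in the exponent of Theorem 1(a) is needed, or whether the base $\eta^{-2}$ in Theorem 1(c) can be lowered to $\eta^{-1}$.
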